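# Near-Optimal Finite-Sum Methods for Every Markov Chain Using Jump System Theory and Hitting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an average of $n$ smooth strongly convex functions can be minimized when the components are sampled by an arbitrary irreducible Markov chain. Let $T$ be the largest commute time of the chain. Let $\Theta$ be the largest standard deviation, over a uniformly random target, of the difference between the mean hitting times from two starting states. We derive a linear matrix inequality (LMI) condition for designing Markov jump systems and solve it analytically for every chain. The resulting method needs $\mathcal O((T+\Theta\sqrt\kappa)\log(\kappa/\epsilon))$ steps with one gradient per step, where $\kappa$ is the condition number. For each individual chain, we prove that no method improves this rate by more than a factor $\mathcal O(\log n)$. The factor is $\mathcal O(\sqrt{\log n})$ if the chain is reversible or $\kappa>n$, and it is constant for many standard chains. For example, a random walk on the three-dimensional torus has optimal complexity $n+n^{2/3}\sqrt\kappa$, and from dimension five on it matches independent sampling. We also treat sector-bounded, possibly non-convex components. As $\kappa\to\infty$, their optimal complexity is asymptotic to $\kappa/(4n\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary probability. Thus, under any doubly stochastic chain, including the cyclic order, one component gradient is asymptotically worth a full step of optimally tuned gradient descent.

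## 1 Introduction

The speed of a stochastic optimization method depends on the process that delivers its data. This paper quantifies that dependence for the problem

$$
\min_{x\in\mathbb R^p}\ g(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}
$$

when step $k$ gives access only to $f_{i_k}$ and $\{i_k\}$ is a Markov chain. Such sampling arises when a token moves through a network whose nodes hold the components (Johansson et al., 2009; Sun et al., 2018).

Suppose each $f_i$ is $L$-smooth and $m$-strongly convex, and let $\kappa=L/m$. By complexity we mean the number of steps per constant-factor reduction of the error. Two chains are well understood. Independent uniform sampling has complexity of order $n+\sqrt{n\kappa}$ (Lan and Zhou, 2018; Allen-Zhu, 2017). The cyclic order has complexity of order $n\sqrt\kappa$ (Woodworth and Srebro, 2016).

For other chains, one can wait for a full gradient or discard samples until the chain has mixed. Both choices waste most of the samples. Hendrikx (2023) developed accelerated token methods, and Beznosikov et al. (2023) gave accelerated bounds for Markovian noise that scale with the mixing time. The closest work is Even (2023), who used hitting times both in lower bounds and in the analysis of a Markovian version of SAG. To our knowledge, no earlier result identifies the complexity of (1) for a general given chain, even up to logarithmic factors.

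Our starting point is Hu, Seiler and Rantzer (2017). They represented SAGA, Finito and SDCA as jump systems and certified their rates by LMIs under independent sampling. They also proposed choosing the system matrices to optimize the rate. We study this design problem for an arbitrary Markov jump parameter, and we compare the solution with all methods, linear or not. The main idea is to weight each component's part of the Lyapunov function according to the expected time until that component is next sampled. The contributions are as follows.

1. We give an LMI condition whose solutions produce both a method and its rate certificate. We solve it in closed form for every irreducible chain, including periodic and non-reversible ones. The complexity is at most $4(T+\Theta\sqrt\kappa)$.
2. For every chain, we prove a lower bound within a logarithmic factor of this quantity. It covers randomized methods with function values and unbounded queries.
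3. For sector-bounded components, we obtain a method in the exact form of Hu et al. (2017) with complexity at most $\kappa/(4n\pi_{\min})+4(T+\Theta\sqrt\kappa)$. The first term is optimal, including its constant, among gradient methods whose only randomness is the sampling. It does not involve the mixing time.
4. We determine the complexity up to constants for expanders, the cyclic order, and random walks on tori of every dimension other than four.

Section 2 defines the problem and the chain parameters. Section 3 describes the jump system, and Section 4 states the results. Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation and Background

Throughout, $n\ge2$ and $0<m<L$. We write $e_i$ for the $i$-th unit vector of $\mathbb R^n$ and $e$ for the all-ones vector. Matrix inequalities are in the semidefinite order. For $a\in\mathbb R^n$, let

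$$
\operatorname{sd}(a)=\min_{c\in\mathbb R}\Big(\frac1n\sum_{j=1}^n(a_j-c)^2\Big)^{1/2}.
$$

This is a seminorm. Set $K=\kappa-1$. After dividing all components by $L-m$, we may assume that $L-m=1$ and $m=1/K$.

We consider continuously differentiable components and a point $x^*$ with $\nabla g(x^*)=0$. Define

$$
h_i(x)=f_i(x)-\frac m2\|x\|^2,\qquad w_i^*=\nabla h_i(x^*),\qquad\text{so that}\qquad x^*=-\frac Kn\sum_{i=1}^n w_i^*.\tag{2}
$$

There are two problem classes.

**Class $\mathcal F$.** Each $f_i$ is $L$-smooth and $m$-strongly convex. Equivalently, $h_i$ is convex and $1$-smooth. By Nesterov (2004, Theorem 2.1.5), all $v,v'$ then satisfy

$$
h_i(v)-h_i(v')\le\langle\nabla h_i(v),v-v'\rangle-\tfrac12\|\nabla h_i(v)-\nabla h_i(v')\|^2.\tag{3}
$$

**Class $\mathcal S$.** For all $i$ and $x$,

$$
\big\langle\nabla h_i(x)-w_i^*,\ x-x^*-\nabla h_i(x)+w_i^*\big\rangle\ge0.\tag{4}
$$

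Equivalently, $\|\nabla h_i(x)-w_i^*-\frac12(x-x^*)\|\le\frac12\|x-x^*\|$.

Condition (4) is the component constraint of Hu et al. (2017) with their parameter $\gamma=-m$. The class $\mathcal S$ contains $\mathcal F$ and requires convexity of neither $f_i$ nor $g$. It implies $\langle\nabla g(x),x-x^*\rangle\ge m\|x-x^*\|^2$, so $x^*$ is the unique minimizer.

### 2.2 Markov Sampling

The indices $i_0,i_1,\dots$ form an irreducible Markov chain on $\{1,\dots,n\}$ with transition matrix $M$ and stationary distribution $\pi$. Let $H(i,j)$ be the expected time to reach $j$ from $i$, with $H(i,i)=0$. We use the triangle inequality $H(i,j)\le H(i,i')+H(i',j)$ and two classical identities (Kemeny and Snell, 1960):

$$
\sum_{i'}M_{ii'}H(i',j)=H(i,j)-1+\frac{\mathbf 1\{i=j\}}{\pi_j},\tag{5}
$$

$$
H(i,j)=\frac{Z_{jj}-Z_{ij}}{\pi_j},\qquad Z=(I-M+e\pi^T)^{-1}.\tag{6}
$$

The upper bounds depend on

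$$
T=\max_{i,i'}\big(H(i,i')+H(i',i)\big),\qquad
\Theta=\max_{i,i'}\operatorname{sd}\big(H(i,\cdot)-H(i',\cdot)\big).\tag{7}
$$

The entries of $H(i,\cdot)-H(i',\cdot)$ lie in $[-H(i',i),H(i,i')]$, an interval of length at most $T$ that contains zero. Independent uniform sampling has $T=2n$ and $\Theta=\sqrt{2n}$. The cyclic order has $T=n$ and $\Theta=\sqrt{\lfloor n/2\rfloor\lceil n/2\rceil}$.

The lower bounds use one further parameter. Given disjoint nonempty sets $S_0,S_1$, delete from $(i_0,\dots,i_{k-1})$ all entries outside $S_0\cup S_1$. Let $J_k$ be the number of maximal runs of remaining entries that belong to the same set. For the stationary chain, define

$$
W(S_0,S_1)=\liminf_{k\to\infty}\frac{k}{\mathbb E J_k},\qquad
\Gamma=\max_{b}\ \max_{|S_0|=|S_1|=b}\sqrt{\frac bn}\;W(S_0,S_1).\tag{8}
$$

Thus $W$ is the mean time between switches from one set to the other.

### 2.3 Methods and Their Complexity

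A method knows $M$, $m$ and $L$. As in SAGA (Defazio et al., 2014), it may first evaluate every component at the starting point $x^0$. At each step $k\ge0$, it observes $i_k$, chooses a point $v^k$, and receives $\nabla f_{i_k}(v^k)$. Its queries and its estimate $\hat x^k$ after $k$ steps are arbitrary measurable functions of its observations. For class $\mathcal F$, we also allow function values and internal randomization.

For each class, with $i_0\sim\pi$, define

$$
\mathcal E_k=\inf_{\text{methods}}\ \sup_{p,\ (f_i),\ x^0\ne x^*}\frac{\mathbb E\|\hat x^k-x^*\|^2}{\|x^0-x^*\|^2},\qquad
\mathcal C=\inf\Big\{c>0:\ \sup_k\exp(k/c)\,\mathcal E_k<\infty\Big\}.
$$

We denote the two complexities by $\mathcal C_{\mathcal F}$ and $\mathcal C_{\mathcal S}$. The best mean-square linear rate is $\rho^2=\exp(-1/\mathcal C)$. The definitions give $\mathcal C_{\mathcal S}\ge\mathcal C_{\mathcal F}$.

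## 3 A Markov Jump System Model for Finite-Sum Methods

The state consists of vectors $z_j,u_j\in\mathbb R^p$ for $j=1,\dots,n$. Here $z_j$ estimates $w_j^*$, and $u_j$ records a gradient step from the latest query point of component $j$. In view of (2), the estimate of $x^*$ is

$$
x^k=-\frac Kn\sum_{j=1}^n z_j^k.
$$

Each mode $i$ has a scalar $\tau_i\in(0,1]$ and a gain vector $s^i\in\mathbb R^n$. When $i_k=i$, the iteration is

$$
\begin{aligned}
v^k&=\tau_i x^k+(1-\tau_i)(u_i^k+z_i^k),\\
d^k&=\nabla h_i(v^k)-z_i^k,\\
z_j^{k+1}&=z_j^k+s_j^i\,d^k\qquad(j=1,\dots,n),\\
u_i^{k+1}&=v^k-\nabla h_i(v^k).
\end{aligned}\tag{9}
$$

The other $u_j$ are unchanged. We initialize with

$$
z_j^0=\nabla h_j(x^0)-\nabla g(x^0),\qquad u_j^0=x^0-\nabla h_j(x^0),
$$

which is consistent with the formula for $x^k$ at $k=0$.

Iteration (9) is a Markov jump linear system in feedback with one component gradient. If every $\tau_i=1$, the variables $u_j$ drop out. It is then the model of Hu et al. (2017), with state $z$ and matrices

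$$
\tilde C=-\frac Kn e^T,\qquad \tilde B_i=s^ie_i^T,\qquad \tilde A_i=I-s^i(e_i^T+m\tilde C).
$$

Taking $s^i$ proportional to $e_i$ gives SDCA without duality (Shalev-Shwartz, 2016). Component-specific query points, used here when $\tau_i<1$, go back to Lan and Zhou (2018). The additional freedom in (9) is that one gradient corrects the entire table. We choose this correction according to which components the chain is likely to visit soon.

## 4 Design of Near-Optimal Methods Using Semidefinite Programs

### 4.1 A Unified LMI Condition for Method Design

For $a\in\mathbb R^n$, define

$$
G=I+\frac Kn ee^T,\qquad P(a)=\tfrac12\big(\operatorname{diag}(a)G+G\operatorname{diag}(a)\big).
$$

Note that $P(e)=G$.

**Theorem 1.** Let $0<r<1$ and $0\le\delta<1$. For each $i$, let $\lambda_i>0$ and $a^i\in\mathbb R^n$, and put

$$
\bar a^i=\sum_{i'}M_{ii'}a^{i'},\qquad
\mu_i=\begin{cases}\bar a_i^i&\text{for class }\mathcal F,\\ \lambda_i&\text{for class }\mathcal S,\end{cases}\qquad
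c^i=\tfrac12(\lambda_iG+\mu_iI)e_i.
$$

Suppose that, for every $i$,

$$
\bar a^i=a^i-re+\lambda_ie_i,\qquad\lambda_i\le\mu_i,\tag{10}
$$

$$
(1-\delta)G\le P(a^i)\le(1+\delta)G,\qquad\|a^i-e\|_\infty\le\delta,\tag{11}
$$

$$
\begin{bmatrix}P(\bar a^i)&c^i\\ (c^i)^T&\mu_i\end{bmatrix}\ge0.\tag{12}
$$

Run (9) with $\tau_i=\lambda_i/\mu_i$ and $s^i=P(\bar a^i)^{-1}c^i$. Then, for every problem in the class and every distribution of $i_0$,

$$
\mathbb E\|x^k-x^*\|^2\le\kappa\,\frac{1+\delta}{1-\delta}\Big(1-\frac r{1+\delta}\Big)^k\|x^0-x^*\|^2.
$$

The proof, in Section 5.1, uses a mode-dependent Lyapunov function, as is standard for Markov jump systems (Costa et al., 2005). Conditions (10)–(12) are jointly linear in all the unknowns. The gains do not appear in them and are recovered afterwards.

### 4.2 Analytical Rate Bounds for Every Chain

The equality in (10) has the same form as the hitting time identity (5). This yields an explicit solution. Define

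$$
D=T+\Theta\sqrt K,\qquad D_0=\frac{K}{4n\pi_{\min}}.
$$

**Corollary 2 (Upper bounds).** Set $r=1/(3D)$ for class $\mathcal F$ and $r=1/(D_0+3D)$ for class $\mathcal S$. Then (10)–(12) hold with

$$
a_j^i=1+r\big(H(i,j)-H(1,j)\big),\qquad\lambda_i=\frac r{\pi_i},\qquad\delta=rD.\tag{13}
$$

The resulting methods satisfy the following bounds.

1. On class $\mathcal F$,
$$
\mathbb E\|x^k-x^*\|^2\le2\kappa\Big(1-\frac1{4D}\Big)^k\|x^0-x^*\|^2.
$$
2. On class $\mathcal S$,
$$
\mathbb E\|x^k-x^*\|^2\le2\kappa\Big(1-\frac1{D_0+4D}\Big)^k\|x^0-x^*\|^2.
$$

### 4.3 Lower Bounds and Near-Optimality

The next theorem applies to each fixed chain and to all methods of Section 2.3.

**Theorem 3 (Lower bounds).**

1. For all disjoint sets $S_0,S_1$ of size $b$,
$$
\mathcal C_{\mathcal F}\ge\frac{W(S_0,S_1)}{4\operatorname{arsinh}\sqrt{n/(bK)}}.
$$
In particular, $\mathcal C_{\mathcal F}\ge\frac14\Gamma\sqrt K$.
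2. If the chain is reversible, then $\mathcal C_{\mathcal F}\ge T/4-1$.
3. For every chain, $\mathcal C_{\mathcal S}\ge D_0$.

The following lemma connects the parameters in the two bounds.

**Lemma 4.** Some pair of singletons satisfies $W(S_0,S_1)\ge T/2$. Moreover,

$$
\Gamma\ge\max\Big\{\frac{T}{2\sqrt n},\ \frac{\Theta}{2\sqrt{1+\log n}}\Big\}.
$$

Combining these results gives the main theorem.

**Theorem 5 (Complexity under Markov sampling).** There is an absolute constant $c>0$ such that, for every irreducible chain and every $\kappa\ge2$,

$$
\frac{cD}{\log n}\le\mathcal C_{\mathcal F}\le4D,\qquad
\max\Big\{D_0,\frac{cD}{\log n}\Big\}\le\mathcal C_{\mathcal S}\le D_0+4D.
$$

If the chain is reversible or $\kappa>n$, then $\mathcal C_{\mathcal F}\ge c(T+\Gamma\sqrt K)$, and $\log n$ can be replaced by $\sqrt{\log n}$ in both bounds. For every fixed chain,

$$
\lim_{\kappa\to\infty}\frac{\mathcal C_{\mathcal S}}{\kappa}=\frac1{4n\pi_{\min}}.\tag{14}
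$$

*Proof.* The upper bounds follow from Corollary 2. Theorem 3 and Lemma 4 give

$$
\mathcal C_{\mathcal F}\ge\frac{\Gamma\sqrt K}{4}\ge\frac{\Theta\sqrt K}{8\sqrt{1+\log n}},\qquad
\mathcal C_{\mathcal F}\ge\frac{T}{8\operatorname{arsinh}\sqrt{n/K}}.
$$

The last denominator is $\mathcal O(\log n)$ because $K\ge1$, and it is $\mathcal O(1)$ when $\kappa>n$. For a reversible chain with $T\ge8$, Statement 2 of Theorem 3 gives $\mathcal C_{\mathcal F}\ge T/8$. If $T<8$, then $T=\mathcal O(\Gamma)$, because $W\ge1$ and we may take $b=\lfloor n/2\rfloor$ in (8). Finally, $\mathcal C_{\mathcal S}\ge\max\{D_0,\mathcal C_{\mathcal F}\}$, and $D/\kappa\to0$ for a fixed chain. ∎

### 4.4 Examples and Further Discussion

Table 1 lists chains for which the bounds agree up to constants for all $\kappa\ge2$. The constants may depend on the torus dimension or the spectral gap. In every row, $\mathcal C_{\mathcal S}$ has order $\kappa+\mathcal C_{\mathcal F}$. Appendix A gives the calculations.

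| Sampling | $T$ | $\Theta$ | $\mathcal C_{\mathcal F}$ |
|---|---|---|---|
| Independent uniform, or symmetric with constant spectral gap | $n$ | $\sqrt n$ | $n+\sqrt{n\kappa}$ |
| Cyclic order | $n$ | $n$ | $n\sqrt\kappa$ |
| Walk on a ring | $n^2$ | $n^2$ | $n^2\sqrt\kappa$ |
| Walk on the 2-dimensional torus | $n\log n$ | $n$ | $n\log n+n\sqrt\kappa$ |
| Walk on the 3-dimensional torus | $n$ | $n^{2/3}$ | $n+n^{2/3}\sqrt\kappa$ |
| Walk on a torus of dimension at least 5 | $n$ | $\sqrt n$ | $n+\sqrt{n\kappa}$ |

*Table 1: Orders of the chain parameters and the optimal complexity.*

We relate these bounds to existing approaches.

1. (Waiting and thinning) On the three-dimensional torus, accelerated descent that waits for full gradients costs at least order $n\sqrt\kappa$. Keeping one sample per mixing time and applying the independent-sampling bound gives $n^{5/3}+n^{7/6}\sqrt\kappa$. Both are polynomially worse than the optimum for large $\kappa$.

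2. (Hitting and relaxation times) The hitting time alone does not determine the answer, as the first two rows show. For a symmetric chain whose inverse spectral gap is $t_{\rm rel}$, we have $\Theta\le\sqrt{T\,t_{\rm rel}}$. This estimate can also be polynomially loose: on the three-dimensional torus it gives $n^{5/6}$.

3. (Sector-bounded components) Gradient descent with stepsize $2/(L+m)$ has squared contraction factor $((\kappa-1)/(\kappa+1))^2$. Its complexity is asymptotically $\kappa/4$ *full* gradients. By (14), any doubly stochastic chain needs only $(1+o(1))\kappa/4$ *component* gradients. For the deterministic cyclic order, Corollary 2 gives $\kappa/4+2n\sqrt\kappa+4n$.

## 5 Main Technical Proofs

### 5.1 Proof of the LMI Condition (Theorem 1)

Write $\tilde z_j=z_j-w_j^*$. For a symmetric $n\times n$ matrix $Q$, write $Q[\tilde z]=\sum_{j,l}Q_{jl}\langle\tilde z_j,\tilde z_l\rangle$. Then

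$$
P(a)[\tilde z]=\sum_ja_j\langle\tilde z_j,(G\tilde z)_j\rangle,\qquad(G\tilde z)_j=\tilde z_j-(x-x^*).
$$

For class $\mathcal S$, let $\psi_j\equiv0$. For class $\mathcal F$, let

$$
\psi_j(v)=h_j(v)-h_j(x^*)-\langle w_j^*,v-x^*\rangle-\tfrac12\|\nabla h_j(v)-w_j^*\|^2.
$$

This potential comes from Cyrus et al. (2018); see Zhou et al. (2020) for finite-sum versions. It is nonnegative by (3). Expanding the squares in (3) also gives, on class $\mathcal F$,

$$
\psi_j(v)-\psi_j(v')\le\big\langle\nabla h_j(v)-w_j^*,\ (v-\nabla h_j(v))-(v'-\nabla h_j(v'))\big\rangle.\tag{15}
$$

Let $\psi_j^k$ be the value of $\psi_j$ at the latest query point of component $j$ before step $k$, which is initially $x^0$. Define

$$
V^k=P(a^{i_k})[\tilde z^k]+\sum_ja_j^{i_k}\psi_j^k,\qquad
E^k=G[\tilde z^k]+\sum_j\psi_j^k.
$$

By (11), $(1-\delta)E^k\le V^k\le(1+\delta)E^k$. Averaging (11) shows that $P(\bar a^i)\ge(1-\delta)G>0$, so the gains are well defined.

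**The component inequality.** Condition on $i_0,\dots,i_k$. Write $i=i_k$, $\tilde z=\tilde z^k$ and $d=d^k$, and set

$$
\Phi=\big\langle\tilde z_i+d,\ \lambda_i(G\tilde z)_i+\mu_id\big\rangle.
$$

From (9), we have $\nabla h_i(v^k)-w_i^*=\tilde z_i+d$ and

$$
u_i^{k+1}-(1-\tau_i)u_i^k-\tau_i(x^*-w_i^*)=-\tau_i(G\tilde z)_i-d.\tag{16}
$$

On class $\mathcal F$, apply (15) twice with $v=v^k$. Use the previous query point of component $i$ with weight $1-\tau_i$, and use $v'=x^*$ with weight $\tau_i$. Multiplying the sum by $\mu_i$ and using (16) gives

$$
\mu_i\psi_i^{k+1}\le(\mu_i-\lambda_i)\psi_i^k-\Phi.
$$

Here $\mu_i=\bar a_i^i$ and $\mu_i-\lambda_i=a_i^i-r$. For $j\ne i$, the value $\psi_j^k$ is unchanged and $\bar a_j^i=a_j^i-r$. Therefore

$$
\sum_j\bar a_j^i\psi_j^{k+1}\le\sum_j(a_j^i-r)\psi_j^k-\Phi.\tag{17}
$$

On class $\mathcal S$, we have $\tau_i=1$. Then (4) and (16) give $\Phi\le0$, so (17) holds as well.

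**The quadratic term.** The Schur complement in (12) gives $(s^i)^TP(\bar a^i)s^i\le\mu_i$. Using $P(\bar a^i)s^i=c^i$ and then (10), we obtain

$$
\begin{aligned}
P(\bar a^i)[\tilde z^{k+1}]
&\le P(\bar a^i)[\tilde z]+\langle d,\lambda_i(G\tilde z)_i+\mu_i\tilde z_i\rangle+\mu_i\|d\|^2\\
&=P(a^i)[\tilde z]-rG[\tilde z]+\Phi.
\end{aligned}\tag{18}
$$

The updated state does not depend on $i_{k+1}$, and $a^{i_{k+1}}$ has conditional mean $\bar a^i$. Adding (17) and (18) therefore yields

$$
\mathbb E[V^{k+1}\mid i_0,\dots,i_k]\le V^k-rE^k\le\Big(1-\frac r{1+\delta}\Big)V^k.\tag{19}
$$

**Conversion to distance.** The mean of the vectors $\tilde z_j^k$ is $-m(x^k-x^*)$. Hence

$$
G[\tilde z^k]=\sum_j\|\tilde z_j^k+m(x^k-x^*)\|^2+n\kappa m^2\|x^k-x^*\|^2.\tag{20}
$$

Let $\Delta=x^0-x^*$ and $y_j=\nabla h_j(x^0)-w_j^*$. At $k=0$, the vectors in the first sum of (20) are the $y_j$ minus their mean. That sum is thus at most $\sum_j\|y_j\|^2$.

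Inequalities (4) and (15) give $\|y_j\|\le\|\Delta\|$ and $\psi_j^0+\|y_j\|^2\le\langle y_j,\Delta\rangle\le\|\Delta\|^2$ in both classes. Consequently,

$$
E^0\le n(1+\kappa m^2)\|\Delta\|^2,\qquad E^k\ge n\kappa m^2\|x^k-x^*\|^2.
$$

The ratio of the two coefficients is $1+K^2/\kappa\le\kappa$. Iterating (19) completes the proof. ∎

### 5.2 Analytical Solution of the LMI (Corollary 2)

For either class, $\delta\le1/3$. The equality in (10) follows from (5).

To verify (11), take $c,z\in\mathbb R^n$. Write $c=\bar ce+c^\circ$, where $e^Tc^\circ=0$ and $\|c^\circ\|=\sqrt n\operatorname{sd}(c)$. Then

$$
z^TP(c)z=\sum_jc_jz_j^2+\bar c\,\frac Kn(e^Tz)^2+\frac Kn(z^Tc^\circ)(e^Tz).
$$

Since $z^TGz=\|z\|^2+\frac Kn(e^Tz)^2$, the Cauchy–Schwarz inequality gives

$$
|z^TP(c)z|\le\Big(\|c\|_\infty+\tfrac12\sqrt K\operatorname{sd}(c)\Big)z^TGz.
$$

For $c=a^i-e$, we have $\|c\|_\infty\le rT$ and $\operatorname{sd}(c)\le r\Theta$. This proves (11).

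Next, $\lambda_ie_i-re=\bar a^i-a^i$ is a convex combination of the vectors $r(H(i',\cdot)-H(i,\cdot))$. Its entries therefore differ by at most $rT$, and its standard deviation is at most $r\Theta$. Since $\operatorname{sd}(e_i)=\sqrt{n-1}/n$, we get

$$
\lambda_i\le rT\le\delta,\qquad\frac{\lambda_i^2K}{n}\le2r^2\Theta^2K\le2\delta^2.\tag{21}
$$

We have $G_{ii}=1+K/n$, $(G^{-1})_{ii}\le1$ and $P(\bar a^i)\ge(1-\delta)G$. Thus (12) holds whenever

$$
(\lambda_i+\mu_i)^2+\frac{\lambda_i^2K}{n}\le4(1-\delta)\mu_i.\tag{22}
$$

For class $\mathcal F$, we have $\delta=1/3$ and $\mu_i\in[2/3,4/3]$. In particular, $\lambda_i\le\mu_i$. By (21), it suffices to check

$$
(\mu_i+\tfrac13)^2+\tfrac29\le\tfrac83\mu_i.
$$

This holds at both endpoints of the interval, and hence throughout it by convexity.

For class $\mathcal S$, condition (22) reads $\lambda_i+\lambda_iK/(4n)\le1-\delta$. Its left side is at most $\delta+rD_0=1-2\delta$.

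Finally, $(1+\delta)/(1-\delta)\le2$ and $(1+\delta)/r=1/r+D$. Theorem 1 gives both bounds. ∎

### 5.3 From Hitting Times to Switching Times (Lemma 4)

Fix $i\ne i'$ and let $\varphi=H(i,\cdot)-H(i',\cdot)$. We first show that

$$
\gamma:=\min_{S_1}\varphi-\max_{S_0}\varphi>0\quad\Longrightarrow\quad W(S_0,S_1)\ge\gamma/2.\tag{23}
$$

Let $M^*_{lj}=\pi_jM_{jl}/\pi_l$ be the reversed transition matrix. By (6), $\pi_j\varphi_j=Z_{i'j}-Z_{ij}$. Since $Z(I-M)=I-e\pi^T$, it follows that

$$
(M^*\varphi-\varphi)_l=\frac{\mathbf 1\{l=i\}-\mathbf 1\{l=i'\}}{\pi_l}.\tag{24}
$$

Let $X_0,\dots,X_{k-1}$ be the stationary sample path read backwards. It has transition matrix $M^*$ and the same number of runs $J_k$. We apply Doob's upcrossing argument. Set $B_t=1$ if the latest visit to $S_0\cup S_1$ up to time $t$ was to $S_0$, and set $B_t=0$ otherwise. If $N_\uparrow$ counts completed passages from $S_0$ to $S_1$, then

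$$
\sum_{t=0}^{k-2}B_t\big(\varphi(X_{t+1})-\varphi(X_t)\big)\ge\gamma N_\uparrow-T.
$$

Indeed, each completed passage contributes at least $\gamma$, and a final incomplete passage contributes at least $-T$.

By (24), each summand has expectation at most $\mathbb P(X_t=i)/\pi_i=1$. Since $J_k\le2N_\uparrow+2$, we obtain $\mathbb EJ_k\le2(k+T)/\gamma+2$. This proves (23).

Take a pair attaining $T$, with $S_0=\{i\}$ and $S_1=\{i'\}$. Then $\gamma=T$, so $W\ge T/2$ and $\Gamma\ge T/(2\sqrt n)$.

Now take a pair attaining $\Theta$, and order the entries as $\varphi_{(1)}\ge\dots\ge\varphi_{(n)}$. For $b\le n/2$, apply (23) to the $b$ largest and $b$ smallest entries. This gives

$$
\varphi_{(b)}-\varphi_{(n+1-b)}\le2\Gamma\sqrt{n/b},
$$

which is also true when the left side is zero. A median lies between these two entries. Their squared distances from it therefore sum to at most $4\Gamma^2n/b$. Summing over $b$ and dividing by $n$ gives $\Theta^2\le4\Gamma^2(1+\log n)$. ∎

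### 5.4 Proof of the Lower Bounds (Theorem 3)

We set $x^0=0$ and hide the solution along random orthonormal directions. The next lemma adapts the random rotation argument of Woodworth and Srebro (2016) and Carmon et al. (2020).

**Lemma 6.** Fix $N>k+1$, $y\in\mathbb R^N$, constants $R,\varepsilon>0$, and index sets $\mathcal A_0,\dots,\mathcal A_{N-1}$. Suppose an oracle is given for every $p>N$ and every $U\in\mathbb R^{p\times N}$ with orthonormal columns $U_l$. Assume that its answer to a query $(i,x)$ has the following properties.

1. If $\|x\|\ge R$, the answer does not depend on $U$.
2. For each $q<N$, if $\|x\|<R$ and $|U_l^Tx|\le\varepsilon$ for all $l>q$, the answer is a measurable function of $i$, $x$ and the first $q+\mathbf 1\{i\in\mathcal A_q\}$ columns of $U$.

Define $q_0=1$ and $q_{t+1}=q_t+\mathbf 1\{i_t\in\mathcal A_{q_t}\}$. If $U$ is uniformly random, every method satisfies

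$$
\liminf_{p\to\infty}\mathbb E\|\hat x^k-Uy\|^2\ge\mathbb E\sum_{l>q_k}y_l^2.
$$

*Proof.* Condition on the index path and any internal randomness, both of which are independent of $U$. We may assume $\|\hat x^k\|\le\|y\|$, since projection onto this ball cannot increase the error. The initial answers at zero depend only on $U_1$.

Consider a modified run. At step $t$, a query of norm less than $R$ is answered by the function in property 2 with $q=q_t$, extended measurably to all inputs. Other queries receive their true answers. In this run, $v^t$ depends only on the first $q_t$ columns.

Given those columns, each remaining column is uniform on the unit sphere of their orthogonal complement. For $l>q_t$, Markov's inequality gives

$$
\mathbb P\big(\|v^t\|<R,\ |U_l^Tv^t|>\varepsilon\big)\le\frac{R^2}{\varepsilon^2(p-N)}.
$$

The true and modified runs thus coincide except with probability at most $kNR^2/(\varepsilon^2(p-N))$.

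In the modified run, $\mathbb E[U_l^T\hat x^k]=0$ for $l>q_k$. Its expected squared error is therefore at least $\sum_{l>q_k}y_l^2$. Both runs have squared error at most $4\|y\|^2$, so the difference between their expected errors tends to zero, uniformly in the conditioning. ∎

**Proof of Statement 1.** We divide the links of Nesterov's quadratic between two sets of components, as Scaman et al. (2017) did for networks. Following Woodworth and Srebro (2016), we flatten each link near zero.

Fix $0<\varepsilon\le1/4$. Let $\phi(t)=t^2/2$ on $[0,1]$ and $\phi(t)=t-1/2$ for $t\ge1$. For $y\in\mathbb R^N$, use the conventions $y_0=1$ and $y_{N+1}=0$, and define

$$
F_\sigma(y)=\frac14\sum_{\substack{0\le l\le N\\ l\equiv\sigma\ (\mathrm{mod}\ 2)}}\phi\big((|y_l-y_{l+1}|-2\varepsilon)_+\big),\qquad\sigma\in\{0,1\}.
$$

The links in one sum involve disjoint coordinates. Hence $F_\sigma$ is convex, globally Lipschitz and $\frac12$-smooth.

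Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set

$$
f_i(x)=\frac{m+\varepsilon}{2}\|x\|^2+
\begin{cases}\chi(\|x\|/R)\,F_\sigma(U^Tx),&i\in S_\sigma,\\ 0,&i\notin S_0\cup S_1.\end{cases}
$$

On the support of the cutoff, $F_\sigma=\mathcal O(R)$ and $\nabla F_\sigma=\mathcal O(1)$. The Hessian terms containing derivatives of $\chi$ therefore have norm $\mathcal O(1/R)$, uniformly in $p$ and $U$. Choose $R$ so that this norm is at most $\varepsilon$. Then $\nabla f_i$ is Lipschitz, and its derivative lies almost everywhere between $mI$ and $(m+1)I$. The problem belongs to $\mathcal F$.

Let $y^\varepsilon$ minimize $\frac{m+\varepsilon}2\|y\|^2+\frac bn(F_0(y)+F_1(y))$. Increasing $R$ if necessary, we have $\|y^\varepsilon\|<R/2$ and hence $x^*=Uy^\varepsilon$. By strong convexity, $y^\varepsilon$ converges as $\varepsilon\to0$ to the minimizer at $\varepsilon=0$. That minimizer is

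$$
y_l^0=\frac{\sinh((N+1-l)\omega)}{\sinh((N+1)\omega)},\qquad
\omega=2\operatorname{arsinh}\sqrt{\frac n{bK}}.
$$

To check this, note that its consecutive differences lie in $[0,1]$, where $\phi$ is quadratic, and that it solves the stationarity equations

$$
my_l+\frac b{4n}(2y_l-y_{l-1}-y_{l+1})=0.
$$

Suppose $|U_l^Tx|\le\varepsilon$ for all $l>q$. Then every link with index greater than $q$ has zero value and gradient. Only link $q$ can involve $U_{q+1}$, and it belongs to the components in $S_{q\bmod2}$. Lemma 6 therefore applies with $\mathcal A_q=S_{q\bmod2}$, even when function values are returned. Successive increments of $q_t$ alternate between the two sets, so $q_k\le1+J_k$.

Take the limits $p\to\infty$, $\varepsilon\to0$ and $N\to\infty$, in that order. In the last limit, $y_l^0\to\exp(-l\omega)$ and $0\le y_l^0\le\exp(-l\omega)$. We obtain

$$
\mathcal E_k\ge\mathbb E\exp\big(-2\omega(1+J_k)\big)\ge\exp\big(-2\omega(1+\mathbb EJ_k)\big),\tag{25}
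$$

where the second step is Jensen's inequality. Thus $\mathcal C_{\mathcal F}\ge W(S_0,S_1)/(2\omega)$. The bound involving $\Gamma$ follows from $\operatorname{arsinh}t\le t$. ∎

**Proof of Statement 2.** Assume $T>4$, since otherwise there is nothing to prove. Let $i,i'$ attain $T$, and set

$$
\varphi=\frac{H(\cdot,i)-H(\cdot,i')+H(i,i')e}{T}.
$$

Then $\varphi_i=0$ and $\varphi_{i'}=1$. Identity (5) gives $\langle\varphi,(I-M)\varphi\rangle_\pi=1/T$, and the same holds for $e-\varphi$. One of these two vectors has squared $L^2(\pi)$ norm at least $1/4$. Let $j\in\{i,i'\}$ be the state where that vector vanishes.

Delete row and column $j$ from $M$. The resulting matrix is nonnegative and, by reversibility, self-adjoint for the weights $\pi$. The Rayleigh principle shows that its Perron eigenvalue is at least $1-4/T$. Comparing the all-ones vector with a nonnegative Perron eigenvector gives

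$$
\mathbb P(i_0,\dots,i_{k-1}\ne j)\ge c_M(1-4/T)^k
$$

for some $c_M>0$ independent of $k$.

On this event, the sets $\{i\}$ and $\{i'\}$ have $J_k\le1$. The first inequality in (25) now gives

$$
\mathcal C_{\mathcal F}\ge\frac{-1}{\log(1-4/T)}\ge\frac T4-1.\qquad∎
$$

**Proof of Statement 3.** We first construct a vector field and then interpolate it by a gradient. Guille-Escuret et al. (2022) used a related interpolation strategy for a single function.

Choose a state $j$ with $\pi_j=\pi_{\min}$, and let $h_i=0$ for $i\ne j$. Put

$$
\beta=n/K,\qquad y_l=(1+2\beta)^{-l},\qquad x^*=Uy,\qquad w^*=-\beta x^*.
$$

These choices satisfy (2) with $w_j^*=w^*$. Let $q(x)$ be the largest $l$ with $|U_l^Tx|>\varepsilon$, or zero if there is none. Define

$$
Y(x)=\begin{cases}
x/2,&\|x\|\ge R,\\[2pt]
-\beta\sum_{l\le q}y_lU_l-(\beta+\frac12)y_{q+1}U_{q+1},&\|x\|<R,\ q=q(x)<N,\\[2pt]
w^*+\frac12(x-x^*),&\|x\|<R,\ q(x)=N.
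\end{cases}
$$

Set $\xi(x)=Y(x)-w^*-\frac12(x-x^*)$. We claim that, for large $R$ and small $\varepsilon$ independent of $p$ and $U$,

$$
\xi(x^*)=0,\qquad\|\xi(x)\|<\tfrac12\|x-x^*\|\quad(x\ne x^*).\tag{26}
$$

In the first case, $\|\xi(x)\|=(\beta+\frac12)\|y\|$, so a large $R$ suffices. In the third case, $\xi(x)=0$. That case includes $x^*$ if $R>\|y\|$ and $\varepsilon<y_N$. In the second case,

$$
\begin{aligned}
\tfrac14\|x-x^*\|^2-\|\xi(x)\|^2
&=\langle Y(x)-w^*,\ x-x^*-Y(x)+w^*\rangle\\
&=\tfrac14y_{q+1}^2-\beta(1+\beta)\sum_{l=q+2}^Ny_l^2+\langle Y(x)-w^*,x\rangle.
\end{aligned}
$$

The first two terms would cancel if the geometric series continued to infinity, so their sum is positive. The last term is $\mathcal O(\varepsilon)$, because $Y(x)-w^*$ involves only columns with index greater than $q$. There are finitely many values of $q$, and (26) follows.

Let the oracle return $mx+Y(x)$ for component $j$ and $mx$ for the others. Lemma 6 applies with $\mathcal A_q=\{j\}$, and $\mathbb Eq_k=1+\pi_{\min}k$.

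It remains to realize these answers by a problem in $\mathcal S$. Fix $U$ and the method. The method is deterministic given the indices, so it queries only finitely many points over all index paths of length $k$. Let $x_1,\dots,x_J$ be the distinct points among these that differ from $x^*$, including the starting point.

For any $\eta>0$, there is a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near zero, vanishes on $[\eta,\infty)$, and satisfies $|t\zeta'(t)|\le\eta$. Such a function exists because $\int_0^\eta dt/t$ diverges. Define

$$
h_j(x)=\langle w^*,x\rangle+\tfrac14\|x-x^*\|^2+\sum_{\alpha=1}^J\langle\xi(x_\alpha),x-x_\alpha\rangle\,\zeta(\|x-x_\alpha\|).
$$

For small $\eta$, the summands have disjoint supports that avoid $x^*$. The gradient of summand $\alpha$ has norm at most $(1+\eta)\|\xi(x_\alpha)\|$. By (26), this is at most $\frac12\|x-x^*\|$ on its support once $\eta$ is small enough. Hence $h_j$ satisfies (4), $\nabla h_j(x^*)=w^*$, and $\nabla h_j=Y$ at every query point.

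On every index path, the method therefore behaves on this fixed problem as it does on the oracle. Taking $p\to\infty$ and then $N\to\infty$, and applying Jensen's inequality, gives

$$
\mathcal E_k\ge(1+2\beta)^{-2(1+\pi_{\min}k)}.
$$

Thus $\mathcal C_{\mathcal S}\ge1/(2\pi_{\min}\log(1+2\beta))\ge1/(4\beta\pi_{\min})=D_0$. ∎

## 6 Conclusion and Future Work

Mean hitting times solve the LMI for designing a finite-sum method under any irreducible Markov chain. The same hitting times identify two sets of components that no method can coordinate quickly. As a result, a jump system with $2n$ state vectors is optimal among all methods up to a logarithmic factor. For sector-bounded components, $n$ state vectors attain the optimal leading constant. Several questions remain.

**The logarithmic gap:** The bounds do not agree up to constants for every chain. On the four-dimensional torus, they place $\mathcal C_{\mathcal F}$ between orders $n+\sqrt{n\kappa}$ and $n+\sqrt{n\kappa\log n}$.

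**Local implementations:** Our complexity counts samples and gradient evaluations. The method uses the transition matrix and spends $\mathcal O(np)$ arithmetic operations per step on the table. We do not know whether a token that updates only its current node can attain the same rate.

**Weaker component assumptions:** Hu et al. (2017) also analyze components that are merely smooth, with a sector condition on their average. Determining the complexity of that class for each chain would require a design condition that couples the components.

## Appendix A. Chain Parameters in Table 1

We write $\asymp$ for equality up to constant factors.

1. (Cyclic order) Here $H(i,j)=(j-i)\bmod n$. For $i'=i+b$, the vector $H(i,\cdot)-H(i',\cdot)$ equals $b-n$ at $b$ positions and $b$ elsewhere. Its standard deviation is $\sqrt{b(n-b)}$. Taking $b=\lfloor n/2\rfloor$ in (23) gives $\Gamma\ge n/(2\sqrt3)$. Corollary 2 and Statement 1 of Theorem 3 therefore agree up to constants.

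2. (Symmetric chains) Let $Q$ be the pseudoinverse of $I-M$, so that $\|Q\|=t_{\rm rel}$. By (6),
$$
T=n\max_{i,i'}(e_i-e_{i'})^TQ(e_i-e_{i'}),\qquad
\Theta^2=n\max_{i,i'}\|Q(e_i-e_{i'})\|^2.
$$
Hence $T\le2nt_{\rm rel}$ and $\Theta^2\le Tt_{\rm rel}$. Also, (21) with $\lambda_i=rn$ gives $T\ge n$ and $\Theta^2\ge n/2$. Lemma 4 and Theorem 5 now give the first row.

3. (Tori) Consider the simple random walk on $(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$ and $N\ge4$. Both $Q$ and $Q^2$ are positive semidefinite, with constant diagonals and zero row sums. Averaging over pairs and using the Cauchy–Schwarz inequality give
$$
2\operatorname{tr}Q\le T\le4\operatorname{tr}Q,\qquad
2\operatorname{tr}Q^2\le\Theta^2\le4\operatorname{tr}Q^2.
$$
The nonzero eigenvalues of $I-M$ have order $\|\nu\|^2/N^2$, where $\nu$ ranges over the nonzero integer points of $(-N/2,N/2]^d$. Therefore
$$
T\asymp N^2\sum_{t=1}^Nt^{d-3},\qquad\Theta^2\asymp N^4\sum_{t=1}^Nt^{d-5}.
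$$
These are the orders in the table. For $d=4$, they give $T\asymp n$ and $\Theta\asymp\sqrt{n\log n}$.

   To bound $\Gamma$, let $S_0$ consist of the states with first coordinate in $\{0,\dots,\lfloor N/4\rfloor-1\}$. Let $S_1$ be its translate by $\lfloor N/2\rfloor$ in that coordinate. Each set has at least $n/8$ states. The first coordinate lifts to a martingale on $\mathbb Z$ with increments bounded by one, and every switch changes it by at least $N/4$. Orthogonality of martingale increments between switching times gives $(N/4)^2(\mathbb EJ_k-1)\le k$. Hence $W(S_0,S_1)\ge N^2/16$.

   Together with Lemma 4, this shows that $\Gamma$ is at least a constant times $\max\{N^2,\sqrt n\}$. That is the order of $\Theta$ whenever $d\ne4$. The reversible case of Theorem 5 gives the remaining rows.
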